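\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{A short proof of error bounds for a splitting scheme for variational
inequalities with convex and coercive Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Huang's error bounds for a splitting scheme for
semilinear variational inequalities with a convex and coercive Hamiltonian.
As in that work, the diffusion may degenerate, the coefficients, obstacle and
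terminal datum are bounded, and all data are Lipschitz in space and
$1/2$-H\"older in time, uniformly in the gradient variable. We drive the scheme
and a continuous control problem by the same Brownian motion, and pass from the
latter to the former by averaging the control over the preceding time step.
No shaking of coefficients, mollification or switching system is needed.
The argument also raises the orders $1/4$ and $1/10$ of the upper and lower
bounds to $1/2$, which is the best possible order for the uniform error.
\end{abstract}

\section{Introduction}

This paper revisits the error analysis of Huang \cite{H}, who adapted the
splitting scheme of Huang, Liang and Zariphopoulou \cite{HLZ} to the obstacle
problem
\begin{align}
\max\{-\partial_tu+g(t,x,\partial_xu,\partial_{xx}u),\,u-f(t,x)\}&=0
 &&\text{in } Q_T=[0,T)\times\R^n,\label{pde}\\
u(T,x)&=U(x) &&\text{in }\R^n.\label{terminal}
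\end{align}
Here
\[
g(t,x,p,A)=-\tfrac12\operatorname{tr}\big(\sigma\sigma^T(t,x)A\big)
-b(t,x)\cdot p+H(t,x,p),
\]
with $H$ convex and coercive in $p$. One step of the scheme, of length
$\Delta$, consists of an Euler step for the diffusion, a Hopf--Lax step for
$H$, and a truncation at $f$. For data that are Lipschitz in $x$ and
$1/2$-H\"older in $t$ (see Assumption \ref{ass} for the full conditions), the
main result of \cite{H} states that the scheme solution $u^\Delta$ satisfies
\begin{equation}\label{old}
-C\Delta^{1/10}\le u-u^\Delta\le C\Delta^{1/4}.
\end{equation}
The upper bound is proved there by Krylov's method of shaking the coefficients
\cite{K00}. The lower bound follows Barles and Jakobsen \cite{BJ}. It requires a
reduction to finitely many controls, a new switching system together with its
existence, regularity and continuous dependence theory, and two further rounds
of shaking and mollification.

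Under the same assumptions we prove
\begin{equation}\label{new}
|u-u^\Delta|\le C\sqrt\Delta\quad\text{in }[0,T]\times\R^n
\end{equation}
(Theorem \ref{main}), which contains \eqref{old}. The constant depends on $T$,
on the bounds for the data and on the growth of $H$. The last dependence is not
displayed in \cite{H}, but neither half of \eqref{old} holds without it
(Remark \ref{constant}).

The idea is as follows. In the control problem behind \eqref{pde}, the control
is simply subtracted from the drift, and its cost is convex. Replace it, on each
time step, by its average over the \emph{preceding} step. The new control is
known at the start of the step, so the scheme may use it. By Jensen's
inequality, averaging does not raise the cost. Moreover, the differences between
the two controls telescope, so their integrals stay within $O(\Delta)$ of each
other on the whole horizon. What remains is the strong error of the Euler
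method, which is $O(\sqrt\Delta)$. This gives the lower bound. For the upper
bound we run the optimal control of the scheme in continuous time.

We use no result of \cite{H} or \cite{HLZ}. Nor do we use a stochastic
representation theorem or the dynamic programming principle in continuous time:
the value function solves \eqref{pde} because it is the limit of the scheme.
Apart from textbook stochastic calculus and convex duality, we quote only a
measurable selection result and, for the uniqueness of $u$, the Crandall--Ishii
lemma.

Several ingredients have earlier sources. The closest is the introduction of
\cite{HLZ}, where the scheme is motivated by an informal use of Jensen's
inequality on a single step. Our one-step bounds on the minimizer and on the
displacement also appear in \cite[Propositions 2.4 and 2.5]{HLZ}. Averaging a
control over a step is familiar from deterministic control, and averaging
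backwards to preserve adaptedness is a standard device in the construction of
the It\^o integral \cite[Section 3.2]{KS}. Lemma \ref{coupling} is the usual
Euler estimate \cite{KP} with one additional term, and Section \ref{sec:id} uses
the argument of Barles and Souganidis \cite{BS}.

Among related results, Jakobsen \cite{J} obtained error bounds for Bellman
equations with an obstacle by shaking both the equation and the scheme. For
general controlled diffusions, piecewise constant controls were shown to give an
error of order $1/6$ by Krylov \cite{K99} and of order $1/4$ by Jakobsen,
Picarelli and Reisinger \cite{JPR}, again by shaking and mollification.
Picarelli and Reisinger \cite{PR} combine that bound with estimates for the
discretized dynamics. In our more special setting, delayed averaging takes the
place of that bound. Recently, Bensoussan, Nguyen, Tran and Tu \cite{BNTT}
studied a related splitting with no obstacle, constant diffusion and a $C^2$
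uniformly convex Hamiltonian. For Lipschitz initial data they obtain order $1$
on one side and $1/5$ on the other, using commutator estimates.

Section \ref{sec:scheme} sets up the scheme. Section \ref{sec:rate} compares it
with the value function of a control problem, and Section \ref{sec:id} shows that
this value function is $u$. Section \ref{sec:concl} discusses sharpness. The
appendix recalls the standard proof of uniqueness.

\section{The approximation scheme for \eqref{pde}}\label{sec:scheme}

We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $B_r$ for the
closed ball of radius $r$ about $0\in\R^n$, and $[\phi]$ for the Lipschitz
constant of a function $\phi$ on $\R^n$. The space $\mathcal C_b^1(\bar Q_T)$
consists of the bounded functions on $\bar Q_T=[0,T]\times\R^n$ that are
uniformly Lipschitz in $x$ and uniformly $1/2$-H\"older in $t$. The space
$\mathcal C_b^\infty(\bar Q_T)$ consists of the smooth functions that are bounded
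together with each derivative. We fix a $d$-dimensional Brownian motion $W$ with
augmented filtration $(\cF_s)$. The hypotheses of \cite{H} can be stated as
follows.

\begin{assumption}\label{ass}
(i) The functions $\sigma$ (with values in $\R^{n\times d}$), $b$, $f$ and $U$
are bounded by a constant $M>0$, and $U\le f(T,\cdot)$. Each of them, and each of
the functions $H(\cdot,\cdot,p)$, $p\in\R^n$, satisfies
\begin{equation}\label{reg}
|\eta(t,x)-\eta(s,y)|\le M\big(|t-s|^{1/2}+|x-y|\big).
\end{equation}
(ii) $H$ is convex in $p$. The functions $H_*(p)=\inf_{t,x}H(t,x,p)$ and
$H^*(p)=\sup_{t,x}H(t,x,p)$ are locally bounded, and $H_*(p)/|p|\to\infty$ as
$|p|\to\infty$.
\end{assumption}

The letter $C$ denotes constants that depend only on $T$, $M$, $H_*$ and $H^*$.
The next fact is classical, and Appendix \ref{app} contains a proof. Existence
of a solution will be a by-product of the error estimate.

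\begin{proposition}\label{unique}
Under Assumption \ref{ass}, problem \eqref{pde}--\eqref{terminal} has at most
one viscosity solution in $\mathcal C_b^1(\bar Q_T)$.
\end{proposition}

\subsection{The backward operator}

Let $L(t,x,q)=\sup_p\{p\cdot q-H(t,x,p)\}$. By Assumption \ref{ass}(ii), $L$ is
bounded on $\bar Q_T\times B_r$ for every $r$. As a supremum, it is convex in
$q$ and satisfies \eqref{reg} for each $q$. In particular it is continuous.

For $\ell\ge0$ put $\rho(\ell)=\sup_{B_{\ell+1}}H^*-\inf_{\R^n}H_*$. Since
$L(t,x,q)\ge(\ell+1)|q|-\sup_{B_{\ell+1}}H^*$ and $L(t,x,0)\le-\inf H_*$, we have
\begin{equation}\label{coercive}
L(t,x,q)>L(t,x,0)+\ell|q|\qquad\text{for }|q|>\rho(\ell).
\end{equation}
Convex duality therefore takes the form
\begin{equation}\label{dual}
H(t,x,p)=\max_{q\in B_{\rho(\ell)}}\{p\cdot q-L(t,x,q)\}
\qquad\text{for }|p|\le\ell.
\end{equation}

Given $\Delta\in(0,T]$ and a Lipschitz function $\phi$, define
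\begin{align}
P_t\phi(y)&=\E\,\phi\big(y+b(t,y)\Delta+\sigma(t,y)W_\Delta\big),\notag\\
\bS_t\phi(x)&=\min_{q\in\R^n}\big\{\Delta L(t,x,q)+P_t\phi(x-\Delta q)\big\}.
\label{S}
\end{align}
This is the operator $\bS_t(\Delta)$ of \cite{H,HLZ}, written in the variable
$q=(x-y)/\Delta$. It is monotone and commutes with the addition of constants.

The mean square distance between the Euler steps started at $y$ and $y'$ is at
most $((1+M\Delta)^2+M^2\Delta)|y-y'|^2$. Hence, with $\lambda=M+M^2$,
\begin{equation}\label{lip}
[P_t\phi]\le e^{\lambda\Delta}[\phi],\qquad
[\bS_t\phi]\le e^{\lambda\Delta}[\phi]+M\Delta,
\end{equation}
where the second bound holds because it holds for each fixed $q$ in \eqref{S}.
Comparing with $q=0$ and using \eqref{coercive}, we see that
\begin{equation}\label{radius}
\text{the minimum in \eqref{S} is attained in }B_{\rho(\ell)}
\text{ whenever }\ell\ge e^{\lambda T}[\phi].
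\end{equation}

\subsection{The scheme and its regularity}

The scheme is defined by $u^\Delta(T,\cdot)=U$ and
\begin{equation}\label{scheme}
u^\Delta(t,x)=\min\big\{\bS_tu^\Delta(t+\Delta,\cdot)(x),\,f(t,x)\big\},
\qquad 0\le t\le T-\Delta,
\end{equation}
with $u^\Delta(\cdot,x)$ interpolated linearly between $T-\Delta$ and $T$. These
rules determine $u^\Delta$ on $\bar Q_T$.

\begin{lemma}\label{basic}
Let Assumption \ref{ass} hold. There are constants $K$ and $R$, depending only
on $T,M,H_*,H^*$, such that for every $\Delta\in(0,T]$:
\begin{itemize}
\item[(i)] $[u^\Delta(t,\cdot)]\le K$ for all $t$, and the minimum over $q$ in
\eqref{scheme} is attained in $B_R$;
\item[(ii)] $u^\Delta\le f+M\sqrt\Delta$ in $\bar Q_T$;
\item[(iii)] $|u^\Delta(t,\cdot)-u^\Delta(t+\Delta,\cdot)|\le C\sqrt\Delta$ for
$t\le T-\Delta$, and $|u^\Delta(t,\cdot)-U|\le C\sqrt\Delta$ for $t\ge T-\Delta$.
\end{itemize}
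\end{lemma}

\begin{proof}
(i) By \eqref{lip}, one step of \eqref{scheme} turns a Lipschitz bound
$\ell\ge M$ into the bound $e^{(\lambda+1)\Delta}\ell$. Each
$u^\Delta(t,\cdot)$ arises from $U$ by at most $2T/\Delta$ steps and one convex
combination. So we may take $K=Me^{2(\lambda+1)T}$ and, by \eqref{radius},
$R=\rho(e^{\lambda T}K)$.

(ii) We have $u^\Delta\le f$ for $t\le T-\Delta$ and for $t=T$. In between, use
the interpolation and \eqref{reg}.

(iii) Let $\phi=u^\Delta(t+\Delta,\cdot)$. For $q\in B_R$ we have
$|L(t,x,q)|\le C$ and
\[
|P_t\phi(x-\Delta q)-\phi(x)|\le K\big(R\Delta+M\Delta+M\sqrt\Delta\big),
\]
so $|\bS_t\phi-\phi|\le C\sqrt\Delta$. Also $f(t,\cdot)\ge\phi-2M\sqrt\Delta$ by
(ii). This proves the first bound. The case $t=T-\Delta$ and the interpolation
give the second.
\end{proof}

\section{Convergence rate of the scheme}\label{sec:rate}

Our main result is the following.

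\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Then \eqref{pde}--\eqref{terminal} has a unique
viscosity solution $u\in\mathcal C_b^1(\bar Q_T)$, and for every
$\Delta\in(0,T]$,
\[
|u-u^\Delta|\le C\sqrt\Delta\quad\text{in }\bar Q_T.
\]
In particular, since $\Delta\le T$, both bounds in \eqref{old} hold.
\end{theorem}

In this section we prove the estimate with a value function $V$ in place of
$u$. Fix $(t,x)\in\bar Q_T$. A \emph{strategy} is a pair $(q,\tau)$, where $q$ is
a progressively measurable process with values in $B_R$ and $\tau$ is a stopping
time with values in $[t,T]$. Its state is the solution on $[t,T]$ of
\[
dX_s=\big(b(s,X_s)-q_s\big)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x.
\]
Put $F(s,\cdot)=f(s,\cdot)$ for $s<T$ and $F(T,\cdot)=U$, so that
$[F(s,\cdot)]\le M$ for all $s$. Define
\[
J(q,\tau)=\int_t^\tau L(s,X_s,q_s)\,ds+F(\tau,X_\tau),\qquad
V(t,x)=\inf_{(q,\tau)}\E J(q,\tau).
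\]
The function $V$ is bounded and does not depend on $\Delta$.

The scheme has a similar description. Let $t_k=t+k\Delta$, let $N\ge0$ be the
largest integer with $t_N\le T$, and write $u_k=u^\Delta(t_k,\cdot)$. Then
\eqref{scheme} applies at $t_k$ for $k<N$, and $t_N>T-\Delta$. A \emph{discrete
control} is a sequence $(a_k)_{0\le k<N}$ of $B_R$-valued random variables, with
$a_k$ measurable for $\cF_{t_k}$. Its state is given by $Y_0=x$ and
\[
Z_k=Y_k-\Delta a_k,\qquad
Y_{k+1}=Z_k+b(t_k,Z_k)\Delta+\sigma(t_k,Z_k)(W_{t_{k+1}}-W_{t_k}).
\]
The process
\[
\Gamma_k=\sum_{j<k}\Delta L(t_j,Y_j,a_j)+u_k(Y_k),\qquad 0\le k\le N,
\]
starts at $u^\Delta(t,x)$. It is a submartingale, since by \eqref{scheme}
\begin{equation}\label{sub}
\E[\Gamma_{k+1}-\Gamma_k\mid\cF_{t_k}]
=\Delta L(t_k,Y_k,a_k)+P_{t_k}u_{k+1}(Y_k-\Delta a_k)-u_k(Y_k)\ge0.
\end{equation}

Both error bounds rest on the next lemma. It says that the two states are close
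as soon as the \emph{integrals} of the two controls are close.

\begin{lemma}\label{coupling}
Let Assumption \ref{ass} hold. Let $(q,\tau)$ be a strategy, $(a_k)$ a discrete
control, and $\nu$ a stopping time for $(\cF_{t_k})$ with values in
$\{0,\dots,N\}$. Put $D_k=\int_t^{t_k}q_s\,ds-\Delta\sum_{j<k}a_j$, and suppose
that
\begin{equation}\label{match}
|\tau-t_\nu|\le\Delta\qquad\text{and}\qquad |D_k|\le R\Delta
\quad(0\le k\le N).
\end{equation}
Then $\E\,\cE\le C\sqrt\Delta$, where
\[
\cE=\sqrt\Delta+|X_\tau-Y_\nu|
+\sum_{k<N}\int_{t_k}^{t_{k+1}}\big(|X_s-Y_k|+|X_s-Y_{k+1}|\big)\,ds.
\]
\end{lemma}

\begin{proof}
The coefficients of $X$ are bounded. By It\^o's isometry, any stopping times
$\theta,\theta'$ in $[t,T]$ with $|\theta-\theta'|\le\Delta$ therefore satisfy
\begin{equation}\label{incr}
\E|X_\theta-X_{\theta'}|^2\le C\Delta.
\end{equation}
Let $e_k=\E\max_{j\le k}|X_{t_j}-Y_j|^2$. We have
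\[
X_{t_k}-Y_k=-D_k+\int_t^{t_k}\beta_s\,ds+\int_t^{t_k}\gamma_s\,dW_s,
\]
where $\beta_s=b(s,X_s)-b(t_j,Z_j)$ and
$\gamma_s=\sigma(s,X_s)-\sigma(t_j,Z_j)$ for $s\in[t_j,t_{j+1})$. On this
interval \eqref{reg} gives
\[
|\beta_s|,\ |\gamma_s|\le
M\big(\sqrt\Delta+|X_s-X_{t_j}|+|X_{t_j}-Y_j|+R\Delta\big),
\]
so $\E|\beta_s|^2+\E|\gamma_s|^2\le C(\Delta+e_j)$ by \eqref{incr}. The
Cauchy--Schwarz and Doob inequalities now yield
$e_k\le C\Delta+C\Delta\sum_{j<k}e_j$, and the discrete Gronwall lemma gives
$e_N\le C\Delta$.

Every distance in $\cE$ has the form $|X_\theta-Y_\kappa|$, where $\theta$ and
$t_\kappa$ are stopping times at most $\Delta$ apart. It is bounded by
$|X_\theta-X_{t_\kappa}|+\max_{j\le N}|X_{t_j}-Y_j|$, whose expectation is at
most $C\sqrt\Delta$.
\end{proof}

\subsection{Upper bound for the error}

We first run the optimal control of the scheme in continuous time.

\begin{proposition}\label{upper}
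Under Assumption \ref{ass}, $V-u^\Delta\le C\sqrt\Delta$ in $\bar Q_T$.
\end{proposition}

\begin{proof}
A continuous function of $(y,q)\in\R^n\times B_R$ has a minimizer in $q$ that is
a Borel function of $y$ \cite[Proposition 7.33]{BeS}. By Lemma \ref{basic}(i) we
can thus choose, recursively, a discrete control such that $a_k$ attains the
minimum in $\bS_{t_k}u_{k+1}(Y_k)$. Let $\nu$ be the first $k<N$ with
$u_k(Y_k)=f(t_k,Y_k)$, and let $\nu=N$ if there is none. On $\{k<\nu\}$ there is
equality in \eqref{sub}, so $\E\Gamma_\nu=u^\Delta(t,x)$.

Set $q_s=a_k$ on $[t_k,t_{k+1})$ for $k<N$, and $q_s=0$ on $[t_N,T]$. Set
$\tau=t_\nu$ if $\nu<N$, and $\tau=T$ if $\nu=N$. This is a strategy, and
\eqref{match} holds with $D_k=0$. Since $L$ satisfies \eqref{reg} and the
interval $[t_\nu,\tau]$ contributes at most $C\Delta$,
\[
\int_t^\tau L(s,X_s,q_s)\,ds\le\sum_{k<\nu}\Delta L(t_k,Y_k,a_k)+C\cE.
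\]
If $\nu<N$, then $F(\tau,Y_\nu)=u_\nu(Y_\nu)$. If $\nu=N$, these two numbers
differ by at most $C\sqrt\Delta$, by Lemma \ref{basic}(iii). In both cases
$F(\tau,X_\tau)\le u_\nu(Y_\nu)+C\cE$. Hence $J(q,\tau)\le\Gamma_\nu+C\cE$. Take
expectations and apply Lemma \ref{coupling}.
\end{proof}

\subsection{Lower bound for the error}

In the other direction we average the control, delay it by one step, and round
the stopping time up to the grid.

\begin{proposition}\label{lower}
Under Assumption \ref{ass}, $V-u^\Delta\ge-C\sqrt\Delta$ in $\bar Q_T$.
\end{proposition}

\begin{proof}
Given any strategy $(q,\tau)$, define
\[
a_0=0,\qquad a_k=\frac1\Delta\int_{t_{k-1}}^{t_k}q_s\,ds\quad(1\le k<N),\qquad
\nu=\min\Big\{N,\Big\lceil\frac{\tau-t}{\Delta}\Big\rceil\Big\}.
\]
Then $(a_k)$ is a discrete control. Also $\nu$ is a stopping time, because
$\{\nu\le k\}=\{\tau\le t_k\}$ for $k<N$. We have $|\tau-t_\nu|\le\Delta$,
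$D_0=0$ and $D_k=\int_{t_{k-1}}^{t_k}q_s\,ds$ for $k\ge1$, so \eqref{match}
holds.

For $1\le k<N$, Jensen's inequality and \eqref{reg} give, path by path,
\[
\Delta L(t_k,Y_k,a_k)\le\int_{t_{k-1}}^{t_k}L(t_k,Y_k,q_s)\,ds
\le\int_{t_{k-1}}^{t_k}\big(L(s,X_s,q_s)+M\sqrt\Delta+M|X_s-Y_k|\big)\,ds.
\]
We sum over $1\le k<\nu$. The intervals involved lie in $[t,\tau]$ and cover it
except for a piece of length at most $2\Delta$. As $|L|\le C$ on
$\bar Q_T\times B_R$, this piece and the term $k=0$ contribute at most $C\Delta$.
Thus
\[
\sum_{k<\nu}\Delta L(t_k,Y_k,a_k)\le\int_t^\tau L(s,X_s,q_s)\,ds+C\cE.
\]
Next, $u_\nu\le F(\tau,\cdot)+C\sqrt\Delta$. For $\tau<T$ this follows from
Lemma \ref{basic}(ii) and \eqref{reg}. For $\tau=T$ we have $\nu=N$, and it
follows from Lemma \ref{basic}(iii). Hence
$u_\nu(Y_\nu)\le F(\tau,X_\tau)+C\cE$, and so $\Gamma_\nu\le J(q,\tau)+C\cE$.
By optional stopping and Lemma \ref{coupling},
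\[
u^\Delta(t,x)\le\E\Gamma_\nu\le\E J(q,\tau)+C\sqrt\Delta.
\]
It remains to take the infimum over $(q,\tau)$.
\end{proof}

\section{Regularity and identification of the value function}\label{sec:id}

We have shown that
\begin{equation}\label{V}
|V-u^\Delta|\le C\sqrt\Delta\quad\text{in }\bar Q_T,\qquad 0<\Delta\le T.
\end{equation}
In view of Proposition \ref{unique}, the next result completes the proof of
Theorem \ref{main}.

\begin{proposition}
Under Assumption \ref{ass}, $V$ belongs to $\mathcal C_b^1(\bar Q_T)$ and is a
viscosity solution of \eqref{pde}--\eqref{terminal}.
\end{proposition}

\begin{proof}
By \eqref{V} and Lemma \ref{basic}(i), $[V(t,\cdot)]\le K$. For $t<s$, apply
\eqref{V} and Lemma \ref{basic}(iii) with $\Delta=s-t$ to get
$|V(t,\cdot)-V(s,\cdot)|\le C\sqrt{s-t}$. Thus $V\in\mathcal C_b^1(\bar Q_T)$.
By definition $V(T,\cdot)=U$, and the choice $\tau=t$ shows that $V\le f$.

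Let $\phi\in\mathcal C_b^\infty(\bar Q_T)$ and
$\ell=e^{\lambda T}\sup|\partial_x\phi|$. Uniformly in $(t,x)$ and
$q\in B_{\rho(\ell)}$, Taylor's formula gives
\[
P_t\phi(t+\Delta,\cdot)(x-\Delta q)
=\phi+\Delta\Big(\partial_t\phi+(b-q)\cdot\partial_x\phi
+\tfrac12\operatorname{tr}(\sigma\sigma^T\partial_{xx}\phi)\Big)+o(\Delta),
\]
with the right side evaluated at $(t,x)$. Add $\Delta L(t,x,q)$ and minimize over
$q\in B_{\rho(\ell)}$. By \eqref{radius} and \eqref{dual}, uniformly in $(t,x)$,
\begin{equation}\label{cons}
\phi(t,x)-\bS_t\phi(t+\Delta,\cdot)(x)=\Delta\,G(t,x)+o(\Delta),\qquad
G:=-\partial_t\phi+g(\cdot,\cdot,\partial_x\phi,\partial_{xx}\phi).
\end{equation}

Suppose that $V-\phi$ has a local maximum at $z\in Q_T$. After the usual
modification of $\phi$, we may assume that the maximum is global and that every
maximizing sequence tends to $z$. Choose $z_\Delta=(s_\Delta,x_\Delta)$ at which
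$u^\Delta-\phi$ is within $\Delta^2$ of its supremum. By \eqref{V},
$z_\Delta\to z$ as $\Delta\to0$, so $s_\Delta\le T-\Delta$ for small $\Delta$.
With $c=(u^\Delta-\phi)(z_\Delta)$ we have $u^\Delta\le\phi+c+\Delta^2$, and
therefore
\[
\phi(z_\Delta)+c=u^\Delta(z_\Delta)
\le\bS_{s_\Delta}u^\Delta(s_\Delta+\Delta,\cdot)(x_\Delta)
\le\bS_{s_\Delta}\phi(s_\Delta+\Delta,\cdot)(x_\Delta)+c+\Delta^2.
\]
By \eqref{cons}, $G(z)\le0$. Since also $V\le f$, the function $V$ is a
subsolution.

At a local minimum $z$ of $V-\phi$, we must show that $G(z)\ge0$ if $V(z)<f(z)$.
Choose near-minimizers $z_\Delta\to z$ in the same way, so that
$u^\Delta\ge\phi+c-\Delta^2$. For small $\Delta$ we have
$u^\Delta(z_\Delta)<f(z_\Delta)$, so the first inequality in the last display is
an equality. The second is reversed, with $-\Delta^2$ in place of $\Delta^2$.
Hence $G(z)\ge0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

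Under Assumption \ref{ass}, both error bounds for the scheme \eqref{scheme}
follow from one coupling estimate, and both have order $1/2$. The proof relies on
the control entering the drift additively, which makes the sums $D_k$ telescope.
It does not apply to a controlled diffusion coefficient. We end with two
examples, both with $n=1$ and $\sigma=b=0$.

\begin{remark}[The exponent]
The exponent $1/2$ in Theorem \ref{main} cannot be increased. Take $T=2$, $U=0$,
$H=p^2/2$ and $f(t,x)=|t-1|^{1/2}-1$. Then $u(0,x)=V(0,x)=-1$. Let $\Delta=2/N$
with $N$ odd. Here $\bS_t$ fixes constants, so
$u^\Delta(0,x)=\min_{k\le N}f(k\Delta,x)=-1+\sqrt{\Delta/2}$.
\end{remark}

\begin{remark}[The constant]\label{constant}
The constants in \cite{H} are written as $C(T,M)$. This has to be read with $H$
fixed. Indeed, take $f=1$, $U(x)=\cos x$ and $H(p)=p^2/2+2\pi p/\Delta$, for
which $M$ does not depend on $\Delta$. The Hopf--Lax formula gives
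\[
u(T-s,x)=\min_{z\in\R}\Big\{\frac{z^2}{2s}
+\cos\Big(x-\frac{2\pi s}{\Delta}-z\Big)\Big\},
\]
which lies within $s/2$ of $\cos(x-2\pi s/\Delta)$. Moreover $u^\Delta=u$ at the
times $T-\Delta$ and $T$. Therefore $(u-u^\Delta)(T-\Delta/2,x)$ lies within
$\Delta/2$ of $-2\cos x$. So neither half of \eqref{old} or \eqref{new} can hold
with a constant that is independent of $H$.
\end{remark}

\appendix
\section{Proof of Proposition \ref{unique}}\label{app}

This is the usual doubling of variables \cite{CIL}. Let
$u,v\in\mathcal C_b^1(\bar Q_T)$ be solutions, let $\ell$ be a spatial Lipschitz
constant of $v$, and suppose that $u>v$ somewhere. Put
$\chi(x)=(1+|x|^2)^{1/2}$. There is $\delta>0$ such that, for all small
$\varepsilon>0$, the function
\[
u(t,x)-v(t,y)-\frac{|x-y|^2}{2\varepsilon}-\varepsilon\chi(x)-\frac\delta t
\]
has a maximum on $(0,T]\times\R^{2n}$ of value at least $\delta$. Let $(t,x,y)$
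be a maximum point. Comparison with $(t,x,x)$ gives $|x-y|\le2\ell\varepsilon$,
so $M|x-y|<\delta$ for small $\varepsilon$. Since $u(t,x)-v(t,y)\ge\delta$, it
follows that $t<T$ and that $v(t,y)\le f(t,x)-\delta<f(t,y)$.

Thus $u$ is a subsolution of $-\partial_tw+g=0$ near $(t,x)$, and $v$ is a
supersolution near $(t,y)$. Put $p=(x-y)/\varepsilon$. In this situation the
Crandall--Ishii lemma \cite[Theorem 8.3]{CIL} provides numbers $c,c'$ with
$c'-c=\delta/t^2$ and symmetric matrices $A,A'$ with
$A\xi\cdot\xi-A'\xi'\cdot\xi'\le3|\xi-\xi'|^2/\varepsilon$ for all $\xi,\xi'$,
such that
\[
-c+g\big(t,x,p+\varepsilon\partial_x\chi(x),A+\varepsilon\partial_{xx}\chi(x)\big)
\le0\le-c'+g(t,y,p,A').
\]
The first two derivatives of $\chi$ are bounded, and $|p|\le2\ell$. By convexity
and Assumption \ref{ass}(ii), $H$ is Lipschitz in $p$ on bounded sets, uniformly
in $(t,x)$. Subtracting the two inequalities, we obtain
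\[
\frac{\delta}{T^2}\le\Big(\frac32M^2+M\Big)\frac{|x-y|^2}{\varepsilon}
+M|x-y|+O(\varepsilon)=O(\varepsilon),
\]
which is false for small $\varepsilon$. Hence $u\le v$, and $u=v$ by symmetry.
\qed

\begin{thebibliography}{99}

\bibitem{BJ} G. Barles and E. R. Jakobsen, Error bounds for monotone
approximation schemes for parabolic Hamilton--Jacobi--Bellman equations,
\emph{Math. Comp.} 76 (2007), 1861--1893.

\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation
schemes for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4
(1991), 271--283.

\bibitem{BNTT} A. Bensoussan, T. P. B. Nguyen, M.-B. Tran and S. N. T. Tu,
Operator splitting, policy iteration, and machine learning for stochastic
optimal control, arXiv:2603.12167 (2026).

\bibitem{BeS} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal
Control: The Discrete Time Case}, Academic Press, 1978.

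\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to
viscosity solutions of second order partial differential equations,
\emph{Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{H} S. Huang, An approximation scheme for variational inequalities with
convex and coercive Hamiltonians, arXiv:1810.08842 (2018).

\bibitem{HLZ} S. Huang, G. Liang and T. Zariphopoulou, An approximation scheme
for semilinear parabolic PDEs with convex and coercive Hamiltonians,
\emph{SIAM J. Control Optim.} 58 (2020), 165--191; arXiv:1801.00583.

\bibitem{J} E. R. Jakobsen, On the rate of convergence of approximation schemes
for Bellman equations associated with optimal stopping time problems,
\emph{Math. Models Methods Appl. Sci.} 13 (2003), 613--644.

\bibitem{JPR} E. R. Jakobsen, A. Picarelli and C. Reisinger, Improved order 1/4
convergence for piecewise constant policy approximation of stochastic control
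problems, \emph{Electron. Commun. Probab.} 24 (2019), no. 59, 1--10.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic
Calculus}, 2nd ed., Springer, 1991.

\bibitem{KP} P. E. Kloeden and E. Platen, \emph{Numerical Solution of Stochastic
Differential Equations}, Springer, 1992.

\bibitem{K99} N. V. Krylov, Approximating value functions for controlled
degenerate diffusion processes by using piece-wise constant policies,
\emph{Electron. J. Probab.} 4 (1999), no. 2, 1--19.

\bibitem{K00} N. V. Krylov, On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients,
\emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{PR} A. Picarelli and C. Reisinger, Probabilistic error analysis for some
approximation schemes to optimal control problems, arXiv:1810.04691 (2018).

\end{thebibliography}

\end{document}
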